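\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Gap-Free Concentration and a One-Sample Test for the Stationary Distribution of a Random Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the random walk on a directed graph whose arcs appear independently with arbitrary probabilities. We bound the largest relative error between its stationary distribution and that of the expected graph by three norms of the influences of single arcs. The bound holds for every irreducible model in which it is below an absolute constant. It involves no spectral gap and no ratio of degrees or of stationary entries, and it comes with an expansion that exhibits a systematic bias. We also give a statistic of the one observed graph with the following property: whatever the arc probabilities are, with high probability the statistic either exceeds an absolute constant or bounds the error up to a constant factor. As an example, an irreducible model with $m$ blocks is concentrated once the expected degrees between adjacent blocks are much larger than $m+\log n$, even if it mixes exponentially slowly, and the dependence on $m$ is optimal. Further examples treat the singular gap and PageRank.
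\end{abstract}

\section{Introduction}

The stationary distribution of the walk on a directed graph is not given by any local formula, and for random graphs it has mostly been studied one model at a time. It is understood for the directed Erd\H{o}s--R\'enyi graph \cite{CF}, for directed configuration models \cite{BCS,CQ}, and for randomly weighted complete graphs \cite{CHR}. There are also results for PageRank on several inhomogeneous models \cite{AKOR,LO}. All of these walks mix rapidly.

Ranking algorithms call for something more general. Such an algorithm sees one noisy network, about whose law little is known, and reports a stationary distribution. Kenter \cite{Kenter} modeled this by placing each arc independently with its own probability, and compared the random stationary distribution $\phi$ with the stationary distribution $\bar\phi$ of the expected graph. When the degrees are of a common polynomial order $d$ and the entries of $\bar\phi$ are comparable, his bound on the chi-squared error has order $d^{-1/3}/\sigma$. Here $\sigma$ is the \emph{singular gap}, the second smallest singular value of $\bI-\bP$, a parameter later developed by Chatterjee \cite{ChGap}. Since $\bP$ is the observed transition matrix, Kenter proposed his bound as a test of whether a computed ranking can be trusted. The test still requires the unknown expected degrees and the unknown spread of $\bar\phi$.

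Later entrywise bounds come largely from ranking by pairwise comparisons \cite{CFMW,LMS,YM}. There the expected chain is reversible, and the bounds depend on the spread of its stationary distribution and on the spectral gap or connectivity of the comparison graph. In another direction, O'Cinneide \cite{OC} and Thiede, Van Koten and Weare \cite{TVW} gave deterministic perturbation bounds with no gap. These allow no cancellation between arcs, so they give no concentration when every arc is resampled. Error bars computed from the data alone are known for sums \cite{MP} and for a long trajectory of a reversible chain \cite{Hsu}. In Kenter's model, by contrast, each of about $n^2$ unknown parameters is observed only once.

In this paper we prove a Bernstein inequality for $\phi$ that needs neither a gap, nor reversibility, nor a bound on the spread of $\bar\phi$ (Theorem \ref{main}). For an irreducible model, its only hypothesis is that the bound itself be small. Besides the two usual Bernstein terms it has a third, which accounts for a bias of $\phi$. We then give a test of the kind Kenter proposed which uses only the observed graph and is valid for every matrix of arc probabilities (Theorem \ref{test}). For symmetric probabilities, we show in what sense the third term is necessary (Theorem \ref{converse}).

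Several ingredients have precedents. Averaging a resolvent identity one coordinate at a time goes back to Kalikow \cite{Kal}, and Sabot \cite{Sabot} used this method to find second-order corrections for walks in random environments on $\mathbb{Z}^d$. For maximum likelihood ranking, Chen \cite{Chen} proved bounds by effective resistances, under a condition on electrical flows that resembles our third term in the symmetric case. The main new step here is that the influences of the arcs satisfy a closed system of identities, which lets us prove that they concentrate together with $\phi$.

Section \ref{pre} sets up notation and Section \ref{results} states the results. Section \ref{perturb} contains the deterministic tools and Section \ref{concen} the probabilistic ones. The theorems are proved in Section \ref{proofs}, and Sections \ref{exBlock}--\ref{exPR} give examples.

\section{Preliminaries}\label{pre}

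Vectors are columns, $^*$ is the transpose, and $\delta_x$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|X\|_s=(\E|X|^s)^{1/s}$ for a random variable $X$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

The vertices are $1,\dots,n$, with $n\ge2$. We fix a set $E$ of \emph{permitted arcs}, which are ordered pairs of distinct vertices. It may consist of all such pairs. The tail of $e=(x,y)$ is $e^-=x$. A walker who chooses $e$ moves to a vertex with distribution $\eta_e$. For \emph{ordinary} arcs $\eta_e=\delta_y$. In order to include PageRank, we allow any fixed probability vector $\eta_e$ that vanishes at $e^-$. For weights $w\in[0,\infty)^E$, put
\[
d_x=\sum_{e^-=x}w_e,\qquad \bL=\sum_e w_e\,\delta_{e^-}(\delta_{e^-}-\eta_e)^*,\qquad \bP=\bI-\bD^{-1}\bL,
\]
where $\bD=\operatorname{diag}(d_x)$. We call $w$ \emph{irreducible} if all $d_x>0$ and $\bP$ is irreducible. The stationary distribution is then denoted $\phi(w)$.

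Let $T_a(w)$ be the sum, over spanning trees directed toward $a$, of the product of $|\bL_{xy}|$ over the arcs of the tree. It is a polynomial with nonnegative coefficients that is affine in each $w_e$, and $T_{e^-}$ does not involve $w_e$. The Markov chain tree theorem \cite{AT} states that $T^*\bL=0$. The weights are irreducible exactly when all $T_a>0$. In that case $T$ spans the left kernel of $\bL$, and $\phi_a$ is proportional to $T_ad_a$. For irreducible $w$, define
\[
F_{ab}=\log\frac{T_a}{T_b},\qquad k_a(e)=\frac{\partial\log T_a}{\partial w_e},\qquad k_{ab}=k_a-k_b,\qquad \lambda_e=\max_{a,b}|k_{ab}(e)|.
\]
We call $k_{ab}(e)=\partial_eF_{ab}$ the \emph{influence} of $e$ on the pair $a,b$, and write $k_{ab}(e;w)$ when the weights need to be shown. Note that $0=k_{e^-}(e)\le k_a(e)\le\lambda_e$. For ordinary arcs, $w_ek_a(e)$ is the probability that $e$ lies in the weighted random tree directed toward $a$. Also, $1/(d_x\lambda_{xy})$ is the probability that the walk from $x$ reaches $y$ before returning \cite[Theorem 2]{TVW}.

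Differentiating $T^*\bL=0$ gives
\begin{equation}\label{dT}
(\partial_eT)^*\bL=T_{e^-}(\eta_e-\delta_{e^-})^*.
\end{equation}
Multiplying on the right by a vector $g$, we obtain, with $x=e^-$,
\begin{equation}\label{poisson}
k_{ab}(e)=\frac{\phi_x}{d_x}(\eta_e-\delta_x)^*g\qquad\text{whenever}\qquad(\bI-\bP)g=\frac{\delta_a}{\phi_a}-\frac{\delta_b}{\phi_b}.
\end{equation}
Thus all influences can be computed in polynomial time.

In the random model, the weights $A=(A_e)_{e\in E}$ are independent and lie in $[0,1]$, with means $\bar A_e$ and variances $V_e\le\bar A_e$. The \emph{Bernoulli model} is the case $A_e\in\{0,1\}$. A bar indicates evaluation at $\bar A$, so that $\bar\phi=\phi(\bar A)$, while $\phi=\phi(A)$. For $S\subseteq E$, let $A^S$ agree with $A$ on $S$ and with $\bar A$ elsewhere. We compare distributions by
\[
\dist(\phi,\bar\phi)=\max_{a,b}\log\frac{\phi_a/\bar\phi_a}{\phi_b/\bar\phi_b},
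\]
which we take to be infinite for reducible weights. It bounds every $|\log(\phi_a/\bar\phi_a)|$, and hence controls the chi-squared norm used in \cite{Kenter}. Throughout, $\ell\ge\log n$ is a confidence parameter.

\section{Main Results}\label{results}

For irreducible $\bar A$, define
\[
\nu^2=\max_{a,b}\sum_eV_e\,\bar k_{ab}(e)^2,\qquad
\lambda=\max_{e:\,V_e>0}\bar\lambda_e,\qquad
\beta=\max_{a,b}\sum_eV_e\,\bar\lambda_e\,|\bar k_{ab}(e)|.
\]

\begin{thm}[Concentration without a gap]\label{main}
There are absolute constants $c,C$ with the following property. Suppose that $\bar A$ is irreducible and
\[
\eps:=\nu\sqrt\ell+\lambda\ell+\beta\le c.
\]
Then, with probability at least $1-\ee^{-\ell}$, the weights $A$ are irreducible,
\[
\dist(\phi,\bar\phi)\le C\eps,
\]
and for all $a,b$ we have $|d_a/\bar d_a-1|\le C\eps$ and
\begin{equation}\label{expansion}
\left|\log\frac{\phi_a/\bar\phi_a}{\phi_b/\bar\phi_b}-(X_a-X_b)\right|\le C\eps^2,
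\end{equation}
where
\[
X_a=\frac{d_a-\bar d_a}{\bar d_a}+\sum_e(A_e-\bar A_e)\,\bar k_a(e)-\frac12\sum_eV_e\,\bar k_a(e)^2.
\]
\end{thm}

The three terms of $\eps$ have different origins. The first two are what Bernstein's inequality would give if $F_{ab}$ were linear. The third is the price of nonlinearity. It is the largest first-order effect of changing each $\bar A_e$ by $\pm V_e\bar\lambda_e$. If $\bar\lambda_e$ has order $1/d$, this is a relative change of order at most $1/d$, far below the usual relative fluctuation $1/\sqrt d$ of a degree. The term $\beta$ bounds the deterministic part of $X_a-X_b$, which is a bias. Section \ref{exGR} shows that this bias can dominate the fluctuations.

Next we replace $\eps$ by an observable quantity. For irreducible $w\in[0,1]^E$, with all influences evaluated at $w$, put
\[
\hat\nu^2=\max_{a,b}\sum_ew_e\,k_{ab}(e)^2,\qquad
\hat\lambda=\max_{e\in E}\lambda_e,\qquad
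\hat\beta=\max_{a,b}\sum_ew_e\lambda_e|k_{ab}(e)|,
\]
and $\hat\eps(w)=\hat\nu\sqrt\ell+\hat\lambda\ell+\hat\beta$. For reducible $w$, put $\hat\eps(w)=\infty$. Clearly $\eps\le\hat\eps(\bar A)$.

\begin{thm}[A test from one sample]\label{test}
There are absolute constants $c,C$ such that, in the Bernoulli model with any $\bar A\in[0,1]^E$, the following implication holds with probability at least $1-2\ee^{-\ell}$:
\[
\hat\eps(A)\le c\quad\Longrightarrow\quad\bar A\text{ is irreducible and }\ \dist(\phi,\bar\phi)\le C\,\hat\eps(A).
\]
\end{thm}

The user fixes $E$ and $\ell$ in advance and needs no other knowledge of $\bar A$. The test either abstains or returns simultaneous confidence intervals for all entries of $\bar\phi$. The maximum in $\hat\lambda$ includes absent arcs, since one sample cannot rule out that a given absent arc had probability $1/2$. We do not claim that the test passes whenever $\eps$ is small. Sections \ref{exGap} and \ref{exPR} give conditions under which it does.

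\begin{thm}[Necessity of the third term]\label{converse}
Consider a sequence of Bernoulli models with $n\to\infty$, ordinary arcs, and $\bar A$ symmetric and irreducible. Suppose that $\nu\sqrt{\log n}+\lambda\log n\to0$. Then $\beta\to0$ if and only if $\dist(\phi(A^S),\bar\phi)\to0$ in probability for every sequence of sets $S\subseteq E$.
\end{thm}

The matrices $A^S$ are natural here. Each is itself a matrix of arc probabilities from which $A$ is conditionally a sample, so an observer of $A$ cannot tell it from $\bar A$.

\section{Perturbation Properties of Random Walks}\label{perturb}

The goal of this section is to show that the influences control their own variation. Let $w$ be irreducible and let $w'=w+h\ge0$. Primes indicate evaluation at $w'$.

\begin{lem}[Exact perturbation formula]\label{exact}
If $v^*\bL'=0$ and $t_a=v_a/T_a$, then
\[
t_a-t_b=\sum_eh_e\,k_{ab}(e)\,t_{e^-}.
\]
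\end{lem}

\begin{proof}
We have $v^*\bL=v^*(\bL-\bL')=\sum_eh_ev_{e^-}(\eta_e-\delta_{e^-})^*$. By \eqref{dT}, the vector $v-\sum_eh_et_{e^-}\partial_eT$ lies in the left kernel of $\bL$, so it is a multiple of $T$. Divide its coordinates $a$ and $b$ by $T_a$ and $T_b$, and subtract.
\end{proof}

This is a form of Schweitzer's formula \cite{Sch}. If $w'$ is irreducible, put $U_{ab}=\exp(F'_{ab}-F_{ab})$. Taking $v=T'$, differentiating in $w'_f$, and then differentiating in $w'_e$ at $h=0$, we obtain in turn
\begin{align}
U_{ab}&=1+\sum_eh_e\,k_{ab}(e)\,U_{e^-b},\label{id0}\\
U_{ab}\,k'_{ab}(f)&=U_{f^-b}\,k_{ab}(f)+\sum_eh_e\,k_{ab}(e)\,U_{e^-b}\,k'_{e^-b}(f),\label{id1}\\
\partial_ek_{ab}(f)&=k_{f^-a}(e)\,k_{ab}(f)+k_{ab}(e)\,k_{e^-b}(f).\label{id2}
\end{align}
A seminorm $N$ on $\mathbb{R}^E$ is \emph{monotone} if $N(z)\le N(z')$ whenever $|z|\le|z'|$ entrywise. Write $N^*(w)=\max_{a,b}N(k_{ab}(\cdot\,;w))$.

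\begin{lem}[Stability of influences]\label{stable}
Suppose that
\[
\theta(w,w'):=\max_{a,b}\sum_e|h_e|\,|k_{ab}(e)|\le1/4.
\]
Then $w'$ is irreducible, $U_{ab}\ge3/4$ and $|F'_{ab}-F_{ab}|\le2\theta$ for all $a,b$, and $N^*(w')\le2N^*(w)$ for every monotone seminorm $N$.
\end{lem}

\begin{proof}
For any nonzero $v\ge0$ with $v^*\bL'=0$, Lemma \ref{exact} gives $\min t\ge(1-\theta)\max t>0$. Every closed class of $w'$ supports such a vector, so $w'$ is irreducible. Moreover $1-\theta\le U_{ab}\le(1-\theta)^{-1}$, which gives the bounds on $U$ and $F$. Dividing \eqref{id1} by $U_{ab}$ and applying $N$ gives
\[
N^*(w')\le\frac{N^*(w)+\theta N^*(w')}{1-\theta},
\]
so that $N^*(w')\le N^*(w)/(1-2\theta)$.
\end{proof}

\begin{lem}[Degrees]\label{degrees}
If $\bar A$ is irreducible, then $1/\bar d_x\le\bar\lambda_e$ whenever $e^-=x$, and $\sum_{e^-=x}V_e/\bar d_x^{\,2}\le\nu^2$.
\end{lem}

\begin{proof}
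The numbers $m_a=\bar T_a|\bar\bL_{ax}|/(\bar T_x\bar d_x)$, for $a\ne x$, sum to $1$. Coordinate $x$ of \eqref{dT} reads $1/\bar d_x=\sum_am_a\bar k_{ax}(e)$ for every $e$ with tail $x$. Both claims follow by convexity.
\end{proof}

\section{Concentration of Influences}\label{concen}

Lemma \ref{stable} cannot be applied directly to $\bar A$ and $A$, because $\theta(\bar A,A)$ is usually not small. In this section we show that the influences are nevertheless stable with high probability.

We assume the hypotheses of Theorem \ref{main}, with $c$ sufficiently small. Note that $\nu,\lambda,\beta\le2\eps$. We may assume that some $V_e>0$, since otherwise $A=\bar A$. Then $\nu$ and all $\bar\lambda_e$ are positive by Lemma \ref{degrees}.

Fix $S\subseteq\{e:V_e>0\}$, and let $\Omega$ be the set of $w\in[0,1]^E$ that agree with $\bar A$ off $S$. In expectations, functions on $\Omega$ are evaluated at $A^S$. Put $\xi_e=w_e-\bar A_e$. For $e\in S$, the \emph{$e$-line} through $w$ is obtained by letting $w_e$ range over $[0,1]$. For a function $g$ with values in a seminormed space, let $\nabla_eg(w)$ be its Lipschitz constant on this line. Let $K_g(w)$ be the least $K$ such that
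\[
\nabla_eg(w)\le K\bar\lambda_e\quad(e\in S)\qquad\text{and}\qquad\sum_{e\in S}V_e\,(\nabla_eg(w))^2\le K^2\nu^2.
\]
The next lemma is a standard use of covariance interpolation; compare \cite{BGH,ChStein}.

\begin{lem}[Moment bounds]\label{moment}
Let $g:\Omega\to\mathbb{R}$ be Lipschitz, let $e\in S$, and let $s\ge2$ be even. Then
\begin{align}
|\E\,\xi_eg|&\le V_e\,\E\nabla_eg,\label{stein}\\
\|g-\E g\|_s&\le(2\nu\sqrt s+\lambda s)\,\|K_g\|_s.\label{mom}
\end{align}
\end{lem}

\begin{proof}
Two functions of the single variable $A_e$, with Lipschitz constants $\kappa$ and $\kappa'$, have covariance at most $\kappa\kappa'V_e$ in absolute value. Conditioning on the other coordinates gives \eqref{stein}.

For \eqref{mom}, assume $\E g=0$ and put $W=A^S$. Obtain $W^u$ from $W$ by keeping each coordinate independently with probability $u$ and resampling it otherwise. The polynomial $\gamma(u)=\E\,g(W)g(W^u)^{s-1}$ has $\gamma(0)=0$ and $\gamma(1)=\|g\|_s^s$. Its derivative is the sum over $e$ of the difference between keeping and resampling coordinate $e$. Given all other coordinates of $W$ and $W^u$, that difference is a covariance of two functions of $A_e$. Hence
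\[
\gamma'(u)\le\E\sum_eV_e\,\nabla_eg(W)\,\nabla_e(g^{s-1})(W^u).
\]
Now $\nabla_e(g^{s-1})\le s(|g|+\lambda K_g)^{s-2}\nabla_eg$. The Cauchy--Schwarz and H\"older inequalities give
\[
\|g\|_s^s\le s\nu^2\|K_g\|_s^2\,\big(\|g\|_s+\lambda\|K_g\|_s\big)^{s-2}.
\]
If $\|g\|_s>\lambda s\|K_g\|_s$, the last factor is at most $\ee\|g\|_s^{s-2}$, and \eqref{mom} follows.
\end{proof}

From now on $s$ is the least even integer that is at least $10\ell$. Thus the prefactor in \eqref{mom} is at most $C\eps$.

Let $\mathcal N$ consist of the seminorms $|z_f|/\bar\lambda_f$, for $f\in E$, together with $\nu^{-1}(\sum_fV_fz_f^2)^{1/2}$. Each has the form $N(z)^2=\sum_fc_fz_f^2$ with $c_f\ge0$, and has $N^*(\bar A)=1$. For irreducible $w$, put $\Delta_{ab}=F_{ab}(w)-\bar F_{ab}$ and $U_{ab}=\exp\Delta_{ab}$. Let $\Phi_1,\Phi_2,\dots$ list the functions
\[
|\Delta_{ab}|\qquad\text{and}\qquad N\big(k_{ab}(\cdot\,;w)-\bar k_{ab}\big),\quad N\in\mathcal N.
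\]
There are at most $n^4$ of them. Put $\rho=\max_j\Phi_j$, with $\rho=\infty$ at reducible points, and $\rho_1=\min(\rho,1)$. We prove the following.

\begin{prop}[Concentration of influences]\label{boot}
For every $S$, we have $\|\rho_1(A^S)\|_s\le C\eps$.
\end{prop}

Call a function $g$ \emph{regular} if $|g|\le C$ and $K_g\le C$ at every point where $\rho\le1$. Sums and products of regular functions are regular.

\begin{lem}[Local smoothness]\label{local}
If $\rho(w)\le1$, then every line through $w$ consists of irreducible points, and $|\rho-\rho(w)|\le C\lambda$ on it. The function $\Delta_{ab}$ is regular, and so is $k_{ab}$, measured in any $N\in\mathcal N$.
\end{lem}

\begin{proof}
Let $\rho(w)\le1$. Then $N^*(w)\le2$ for all $N\in\mathcal N$, and in particular $\lambda_e(w)\le2\bar\lambda_e$. Let $w'$ lie on the $e$-line through $w$, with $w'_e=w_e+h$. Since $\theta(w,w')\le2\lambda$, Lemma \ref{stable} shows that $w'$ is irreducible and $N^*(w')\le4$. Since $T'_a=T_a(1+hk_a(e))$, we have for all $a,b$
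\begin{equation}\label{line}
|k'_{ab}(e)|=\frac{|k_{ab}(e)|}{(1+hk_a(e))(1+hk_b(e))}\le2|k_{ab}(e)|.
\end{equation}
Thus $\nabla_e\Delta_{ab}\le2|k_{ab}(e)|$, and $\Delta_{ab}$ is regular.

Now fix $N$, and let $B_e$ be the $N$-seminorm of $f\mapsto k_{f^-a}(e)k_{ab}(f)$ at $w$. Then $B_e\le4\bar\lambda_e$, and
\[
\sum_eV_eB_e^2=\sum_fc_f\,k_{ab}(f)^2\sum_eV_e\,k_{f^-a}(e)^2\le16\nu^2.
\]
Apply \eqref{id2} at $w'$, using \eqref{line} and $N(k'_{ab}-k_{ab})\le\nabla_ek_{ab}$. Taking the supremum over the line gives
\[
\nabla_ek_{ab}\le2B_e+4\lambda\nabla_ek_{ab}+8|k_{ab}(e)|.
\]
Absorbing the middle term shows that $k_{ab}$ is regular. Hence every $\Phi_j$ is regular, which gives the assertion about $\rho$.
\end{proof}

\begin{lem}[Cutoff]\label{cutoff}
There is a function $R$ on $\Omega$ with $\min(\rho,3/4)\le R\le\rho_1+1/10$ and $K_R\le C$ everywhere, such that $\chi=\min(1,3-4R)$ has the following properties. It takes values in $[0,1]$, vanishes where $\rho\ge3/4$, and equals $1$ on every line through a point with $\rho\le1/3$. If $g$ is regular, then $\chi g$, extended by zero, satisfies $|\chi g|\le C$ and $K_{\chi g}\le C$ everywhere.
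\end{lem}

\begin{proof}
Let $q=40\ell$ and $R=\min(3/4,\,q^{-1}\log\sum_j\exp(q\Phi_j))$, with $R=3/4$ at reducible points. The bounds on $R$ hold because there are at most $n^4$ terms. The stated values of $\chi$ follow from them and Lemma \ref{local}.

If $\rho(w)>1$, then $\rho\ge3/4$ on every line through $w$, by Lemma \ref{local}. So $R$ and $\chi g$ are constant on these lines. If $\rho(w)\le1$, each $\Phi_j$ varies by at most $C\lambda$ on such a line. As $q\lambda\le40\eps$, the weights $\omega_j=\exp(q\Phi_j)/\sum_i\exp(q\Phi_i)$ vary by at most a factor $2$. Therefore $\nabla_eR\le2\sum_j\omega_j(w)\nabla_e\Phi_j$, and $K_R\le C$ by convexity. The product rule gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{boot}]
We prove $\|\rho_1(A^S)\|_s\le C_1\eps$ by induction on $|S|$. The case $S=\emptyset$ is trivial. No constant $C$ below depends on $C_1$, and the constant $c$ of Theorem \ref{main} is chosen after $C_1$.

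By Lemma \ref{local}, changing one coordinate changes $\rho_1$ by at most $C\lambda$. The induction hypothesis therefore gives $\E\rho_1\le C_1\eps+C\lambda\le1/10$, and so $\E R\le1/5$. On the event $\rho>1/3$ we have $R-\E R>1/8$. By \eqref{mom},
\begin{equation}\label{bad}
\|1_{\{\rho>1/3\}}\|_s\le8\|R-\E R\|_s\le C\eps.
\end{equation}

The functions $U_{ab}$ are regular. By \eqref{id0}, based at $\bar A$, and \eqref{stein},
\[
|\E\,\chi(U_{ab}-1)|\le\sum_{e\in S}|\bar k_{ab}(e)|\,|\E\,\xi_e\chi U_{e^-b}|\le C\sum_eV_e\bar\lambda_e|\bar k_{ab}(e)|\le C\beta.
\]
Hence \eqref{mom} gives
\begin{equation}\label{Ubound}
\|\chi(U_{ab}-1)\|_s\le C\eps.
\end{equation}

Next fix $N\in\mathcal N$, with semi-inner product $\langle\cdot,\cdot\rangle$, and define vectors
\[
J_{ab}(f)=\chi\,U_{ab}\,k_{ab}(f),\qquad Y_{ab}(f)=J_{ab}(f)-\chi\,U_{f^-b}\,\bar k_{ab}(f).
\]
The vector $f\mapsto U_{f^-b}\bar k_{ab}(f)$ is regular. Indeed, its squared Lipschitz constant on an $e$-line is at most $\sum_fc_f\bar k_{ab}(f)^2(\nabla_eU_{f^-b})^2$, and $\sum_fc_f\bar k_{ab}(f)^2\le1$. So $J_{ab}$ and $Y=Y_{ab}$ are bounded by $C$ and have $K\le C$ everywhere. Identity \eqref{id1} says that $Y=\sum_e\xi_e\bar k_{ab}(e)J_{e^-b}$. By \eqref{stein}, the product rule and Cauchy--Schwarz,
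\begin{align*}
\E N(Y)^2&=\sum_{e\in S}\bar k_{ab}(e)\,\E\,\xi_e\langle J_{e^-b},Y\rangle\\
&\le C\,\E\sum_{e\in S}V_e|\bar k_{ab}(e)|\,\big(\bar\lambda_eN(Y)+\nabla_eY\big)\\
&\le C\beta\,\E N(Y)+C\nu^2.
\end{align*}
Thus $\E N(Y)\le C(\beta+\nu)$, and \eqref{mom} gives
\begin{equation}\label{Ybound}
\|N(Y_{ab})\|_s\le C\eps.
\end{equation}

Where $\rho\le1/3$ we have $\chi=1$ and
\[
k_{ab}(f)-\bar k_{ab}(f)=U_{ab}^{-1}\big(Y_{ab}(f)+(U_{f^-b}-U_{ab})\bar k_{ab}(f)\big).
\]
Consequently, everywhere on $\Omega$,
\[
\rho_1\le1_{\{\rho>1/3\}}+C\max_{a,b}|\chi(U_{ab}-1)|+C\max_{a,b,N}N(Y_{ab}).
\]
Taking a maximum of at most $n^4$ variables costs a factor $n^{4/s}\le2$ in the $s$-norm. So \eqref{bad}--\eqref{Ybound} give $\|\rho_1\|_s\le C\eps$. Taking $C_1$ to be this constant completes the induction.
\end{proof}

By Markov's inequality, with probability at least $1-\ee^{-10\ell}$,
\begin{equation}\label{event}
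A\text{ is irreducible},\qquad\max_{a,b}|F_{ab}(A)-\bar F_{ab}|\le C\eps,\qquad\tfrac12\le\frac{\lambda_e(A)}{\bar\lambda_e}\le2\ \ (e\in E).
\end{equation}

\section{Proofs of Main Results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Take $S=\{e:V_e>0\}$ and put $g=\chi\Delta_{ab}-\sum_e\xi_e\bar k_{ab}(e)$. Then $K_g\le C$ everywhere. If $\rho(w)\le1/3$, then $\chi=1$ on the lines through $w$, and the formula in \eqref{line}, which also holds without absolute values, gives
\[
\nabla_eg\le|k_{ab}(e;w)-\bar k_{ab}(e)|+C\lambda|k_{ab}(e;w)|.
\]
Hence $K_g\le C(\rho_1+\lambda)$ everywhere. By \eqref{mom} and Proposition \ref{boot}, $\|g-\E g\|_s\le C\eps^2$.

We now compute $\E g=\E\chi\Delta_{ab}$. Since $\partial_eU_{e^-b}=-U_{e^-b}k_b(e)$ and $k_b(e)=k_{be^-}(e)$, the same two cases show that
\[
\nabla_e\big(\chi U_{e^-b}+\xi_e\bar k_b(e)\big)\le C\bar\lambda_e(\rho_1+\lambda).
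\]
By \eqref{stein}, $\E\,\xi_e\chi U_{e^-b}=-V_e\bar k_b(e)+O(V_e\bar\lambda_e\eps)$. Then \eqref{id0} gives
\[
\E\,\chi(U_{ab}-1)=-\sum_eV_e\,\bar k_{ab}(e)\,\bar k_b(e)+O(\beta\eps).
\]
Subtract the same formula with $a$ and $b$ exchanged, and divide by $2$:
\[
\E\,\chi\sinh\Delta_{ab}=-\frac12\sum_eV_e\big(\bar k_a(e)^2-\bar k_b(e)^2\big)+O(\eps^2).
\]
The left side differs from $\E g$ by at most $\E\rho_1^2\le C\eps^2$.

Finally, Lemma \ref{degrees} and \eqref{mom} give $\|d_a/\bar d_a-1\|_s\le C\eps$. Apply Markov's inequality to these $n$ variables, to the at most $n^2$ variables $g-\E g$, and to $\rho_1$. The total failure probability is at most $(n^2+n+1)\ee^{-10\ell}\le\ee^{-\ell}$. On the remaining event $\rho\le C\eps$ and $\chi=1$. The theorem follows from
\[
\log\frac{\phi_a/\bar\phi_a}{\phi_b/\bar\phi_b}=\Delta_{ab}+\log\frac{d_a}{\bar d_a}-\log\frac{d_b}{\bar d_b}.\qedhere
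\]
\end{proof}

For Theorem \ref{test} we first show that sampling is unlikely to make $\hat\eps$ much smaller. The idea is to choose a reweighting to which $\bar A$ is sensitive, and to check that $A$ is sensitive to it as well.

\begin{lem}[Lower bound on the observed statistic]\label{nodrop}
There are $c_1,c_2\in(0,1)$ such that, in the Bernoulli model, if $\hat\eps(\bar A)\le c_1$, then $\hat\eps(A)\ge c_2\hat\eps(\bar A)$ with probability at least $1-\ee^{-\ell}$.
\end{lem}

\begin{proof}
Hatted quantities without an argument are evaluated at $\bar A$. Let $M$ be a large absolute constant, and take $c_1$ small in terms of $M$. If $\hat\lambda\ell\ge\hat\eps/(3M)$, then \eqref{event} gives $\hat\eps(A)\ge\hat\eps/(6M)$. Otherwise, either (i) $\hat\beta\ge\hat\eps/3$ or (ii) $\hat\nu\sqrt\ell\ge\hat\eps/3$. Choose $a,b$ attaining the corresponding maximum, ordered so that the arcs with $\bar k_{ab}(e)>0$ carry at least half of the sum. On these arcs put
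\[
z_e=M\bar\lambda_e\ \text{ in case (i)},\qquad z_e=M\sqrt\ell\,\bar k_{ab}(e)/\hat\nu\ \text{ in case (ii)},
\]
and put $z_e=0$ elsewhere. Since $\hat\lambda\ell<\hat\eps/(3M)$, we have $0\le z_e\le1$. Let $A'_e=(1-z_e)A_e$, with mean $\bar A'$. In both cases
\[
\theta(\bar A,\bar A')\le M\hat\eps\le1/4,\qquad\sum_e\bar A_ez_e\bar k_{ab}(e)\ge M\hat\eps/6.
\]
By \eqref{id0} and Lemma \ref{stable}, $F_{ab}(\bar A')-F_{ab}(\bar A)\le-M\hat\eps/8$. Since $\bar A'\le\bar A$, Lemma \ref{stable} also gives $\hat\eps(\bar A')\le4\hat\eps$. We may therefore apply \eqref{event} to both $A$ and $A'$. For large $M$, it gives
\[
|F_{ab}(A')-F_{ab}(A)|\ge M\hat\eps/8-C\hat\eps\ge M\hat\eps/16.
\]
Lemma \ref{stable}, now based at $A$, forces $\theta(A,A')\ge M\hat\eps/32$.

In case (i), \eqref{event} gives $\theta(A,A')\le2M\hat\beta(A)$. In case (ii), the sum $\sum_eA_ez_e^2$ has independent terms in $[0,1]$ and mean at most $M^2\ell$. By the Chernoff bound it is at most $4M^2\ell$, except with probability $\exp(-2M^2\ell)$. Then Cauchy--Schwarz gives $\theta(A,A')\le2M\sqrt\ell\,\hat\nu(A)$. In either case $\hat\eps(A)\ge\hat\eps/64$, and the total failure probability is at most $\ee^{-\ell}$.
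\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
If $\hat\eps(\bar A)\le c_1$, combine Theorem \ref{main} with Lemma \ref{nodrop}. Suppose instead that $\hat\eps(\bar A)>c_1$, which includes the reducible case. We show that the test abstains with probability at least $1-\ee^{-\ell}$.

First, let $\hat\eps(w)\le c_1$, and let $w'\in[0,1]^E$ differ from $w$ in one coordinate. Then $\theta(w,w')\le\hat\lambda(w)\le1/4$, and Lemma \ref{stable} gives
\[
\hat\lambda'\le2\hat\lambda,\qquad(\hat\nu')^2\le4(\hat\nu^2+\hat\lambda^2),\qquad\hat\beta'\le4(\hat\beta+\hat\lambda^2).
\]
Hence $\hat\eps(w')\le10\,\hat\eps(w)$.

Now reveal the arcs one at a time, replacing each mean by its outcome. This gives weights $w^0=\bar A,w^1,\dots,w^{|E|}=A$. Let $\tau$ be the first index with $\hat\eps(w^\tau)\le c_1$. If there is none, then $\hat\eps(A)>c_1$. Otherwise $\tau\ge1$, and the preceding paragraph shows that $\hat\eps(w^\tau)>c_1/10$. Given the arcs revealed up to time $\tau$, the graph $A$ is a Bernoulli sample with mean $w^\tau$. By Lemma \ref{nodrop}, $\hat\eps(A)>c_1c_2/10$ with conditional probability at least $1-\ee^{-\ell}$. It remains to take $c=c_1c_2/10$.
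\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Take $\ell=\log n$. The parameters of $A^S$ are at most those of $A$, so Theorem \ref{main} shows that $\beta\to0$ is sufficient.

Conversely, suppose that $\beta\ge\beta_0$ along a subsequence, where $\beta_0>0$ may be taken as small as we like. Add pairs of opposite arcs to an initially empty set. Each pair increases the parameter $\beta$ of that set by at most $\lambda^2=o(1)$. We thus reach a symmetric set $S'$ whose parameter lies in $[\beta_0,2\beta_0]$. Let it be attained at $a,b$.

By symmetry $\bar T$ is constant, so \eqref{dT} shows that $\bar k_v(xy)+\bar k_v(yx)$ does not depend on the vertex $v$. Both terms have minimum $0$, so the sum equals $\bar\lambda_{xy}=\bar\lambda_{yx}$. Pairing opposite arcs gives
\[
\sum_{e\in S'}V_e\,|\bar k_a(e)^2-\bar k_b(e)^2|=\sum_{e\in S'}V_e\,\bar\lambda_e|\bar k_{ab}(e)|\ge\beta_0.
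\]
Let $S\subseteq S'$ be a set on which $\bar k_{ab}$ has constant sign and which carries at least half of the left side. For the model $A^S$, we have $\eps\le3\beta_0$ eventually. The mean of $X_a-X_b$ is at least $\beta_0/4$ in absolute value, and its variance is at most $9\nu^2=o(1)$ by Lemma \ref{degrees}. By \eqref{expansion}, with probability tending to $1$,
\[
\dist(\phi(A^S),\bar\phi)\ge\beta_0/4-C\beta_0^2-o(1)\ge\beta_0/8.\qedhere
\]
\end{proof}

\section{Example: $G(n,p)$ and Block Models}\label{exBlock}

All examples concern the Bernoulli model, with ordinary arcs until Section \ref{exPR}. Divide the vertices into blocks $\mathcal C_1,\dots,\mathcal C_m$ of sizes $n_1,\dots,n_m$. Place each arc from $\mathcal C_i$ to $\mathcal C_j$ with probability $p_{ij}$, and let $E$ be the set of arcs of positive probability. Put
\[
D=\min\{\,p_{ij}\min(n_i,n_j):p_{ij}>0\,\}.
\]

\begin{cor}\label{block}
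If $\bar A$ is irreducible and $D\ge C(m+\ell)$, then with probability at least $1-\ee^{-\ell}$,
\[
\dist(\phi,\bar\phi)\le C\left(\sqrt{\frac\ell D}+\frac mD\right).
\]
\end{cor}

\begin{proof}
Give the quotient graph the weights $M_{ij}=n_in_jp_{ij}$ for $i\ne j$. Let $u=T(M)$, and let $k^M$ denote the logarithmic derivatives of $T$ at $M$, with $k^M_l(ii)=0$. Put $s_i=\sum_jp_{ij}n_j$. A vector $v$ supported on $\mathcal C_i$ with sum zero satisfies $v^*\bar\bL=s_iv^*$. On row vectors that are constant on blocks, $\bar\bL$ acts as $\bL(M)$ followed by division by the block sizes. Hence $\bar T$ is proportional to $u_i$ on $\mathcal C_i$, and $u_js_j=\sum_iu_in_ip_{ij}$.

Let $x\in\mathcal C_i$, $y\in\mathcal C_j$ and $a\in\mathcal C_l$. Splitting $\delta_y-\delta_x$ into these two kinds of vectors and solving \eqref{dT} gives
\begin{equation}\label{blockk}
\bar k_a(xy)=c_{xy}+k^M_l(ij)+\frac{u_i}{u_js_j}\Big(1_{a=y}-\frac{1_{l=j}}{n_j}\Big)-\frac1{s_i}\Big(1_{a=x}-\frac{1_{l=i}}{n_i}\Big),
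\end{equation}
where $c_{xy}$ does not depend on $a$. The numbers $M_{ij}k^M_l(ij)$ are the arc probabilities of a random tree, so they are at most $1$ and sum to $m-1$. In particular $k^M_l(ij)\le D^{-2}$. By the identity for $u_js_j$, each of the last two terms of \eqref{blockk} is at most $1/D$ in absolute value, and the sum of its absolute values against $\bar A_{xy}$ is at most $2$. Therefore
\[
\lambda\le C/D,\qquad\nu^2\le C(1/D+m/D^2),\qquad\beta\le Cm/D.
\]
Now apply Theorem \ref{main}.
\end{proof}

The case $m=1$ is the directed $G(n,p)$, where the error is $O(\sqrt{\log n/(np)})$ for $np\ge C\log n$. Concentration in that case is due to Cooper and Frieze \cite{CF}. For larger $m$, the quotient chain may be nonreversible and may mix exponentially slowly.

\section{Example: Gambler's Ruin}\label{exGR}

Take $m\ge4$ blocks of size $N$ along a path, with $p_{i,i+1}=p_i$ and $p_{i,i-1}=q_i$ in $[1/4,1]$, and no other arcs. Let $\ell=\log n$ and $N\to\infty$.

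Suppose first that $(p_i,q_i)$ is $(1/4,1/2)$ on the left half and $(1/2,1/4)$ on the right half. The walk is pushed toward both ends, so $\bar\phi_{\min}/\bar\phi_{\max}$ and the singular gap are exponentially small in $m$. Nevertheless, Corollary \ref{block} shows that every entry of $\phi$ has relative error $o(1)$ as long as $m=o(N)$.

For general $p_i,q_i$ and $m\le cN$, we can compute the bias. Let $a\in\mathcal C_m$ and $b\in\mathcal C_1$. Since $\bar k_x(xy)=0$, formula \eqref{blockk} gives $c_{xy}=(1-1/N)/s_i$, where $s_i=N(p_i+q_i)$ in the interior. A forward arc from $\mathcal C_i$ that avoids the end blocks has $\bar k_b=c_{xy}$ and $\bar k_a=c_{xy}+1/(N^2p_i)$. These $N^2$ arcs contribute $2(1-p_i)/s_i+O(N^{-2})$ to $\sum_eV_e(\bar k_a^2-\bar k_b^2)$. Likewise, the backward arcs from $\mathcal C_i$ contribute $-2(1-q_i)/s_i+O(N^{-2})$. Arcs meeting an end block contribute $O(1/N)$ in total, and $X_a-X_b$ has variance $O(1/N)$. By \eqref{expansion}, with probability tending to $1$,
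\[
\log\frac{\phi_a/\bar\phi_a}{\phi_b/\bar\phi_b}=\frac1N\sum_{i=2}^{m-1}\frac{p_i-q_i}{p_i+q_i}+O\left(\sqrt{\frac{\log n}N}+\frac{m^2}{N^2}\right).
\]

Now let $(p_i,q_i)$ run periodically through $(1,\frac14),(\frac14,\frac12),(\frac14,\frac12)$. The product of the ratios $p_i/q_i$ over a period is $1$, so the expected game is fair. The expected chain is reversible, its stationary entries are comparable, and comparison with a path shows that its singular gap $\sigma$ has order $m^{-2}$. However, each period contributes $\frac35-\frac13-\frac13=-\frac1{15}$ to the sum above. Thus the sampled game is unfair, and its direction is not random. For $\sqrt{N\log n}\ll m\le cN$, with probability tending to $1$,
\begin{equation}\label{sharp}
\dist(\phi,\bar\phi)\asymp\frac mN\asymp\frac1{N\sqrt\sigma}.
\end{equation}
In particular, the term $m/D$ in Corollary \ref{block} is optimal up to a constant.

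\section{Example: Graphs with a Singular Gap}\label{exGap}

We return to the parameters of \cite{Kenter}. Let $E$ contain all pairs of distinct vertices. For irreducible $w\in[0,1]^E$, with minimum out-degree $d$ and singular gap $\sigma=\sigma_2(\bI-\bP)$, put
\[
\zeta(w)=\sqrt{\frac\ell d}+\frac\ell{d\sqrt\sigma}.
\]
In this section, constants may depend on a fixed number $K$.

\begin{prop}\label{gap}
If $\phi_{\max}(w)\le K\phi_{\min}(w)$ and $\zeta(w)\le1$, then $\hat\eps(w)\le C\zeta(w)$.
\end{prop}

Taking $w=\bar A$ in Theorem \ref{main} shows that $\sigma\gg(\log n/d)^2$ suffices for entrywise concentration when the entries of $\bar\phi$ are comparable. The bound in \cite{Kenter} requires $\sigma\gg d^{-1/3}$, and \eqref{sharp} shows that the exponent $2$ is optimal. Taking $w=A$ in Theorem \ref{test} gives a version of Kenter's test that uses only the observed minimum degree, spread and singular gap.

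\begin{proof}
Put $t=1/\sigma$ and $\phi=\phi(w)$. Since $\bP$ is a contraction of $L^2(\phi)$, we have $\|\bP^j\|\le\sqrt K$ for all $j$. Together with $\zeta\le1$, this gives $\ell\le d\le n$ and $c\le t\le Cd^2$. Every row and column of $\bP$ has norm at most $Cd^{-1/2}$.

Let $\bZ=(\bI-\bP+\bone\phi^*)^{-1}-\bone\phi^*$. It commutes with $\bP$, and it satisfies $(\bI-\bP)\bZ=\bI-\bone\phi^*$ and $\phi^*\bZ=0$. As $\|\bI-\bone\phi^*\|\le C$, it follows that $\|\bZ\|\le Ct$. Put
\[
z_a=\frac{\bZ\delta_a}{n\phi_a},\qquad r_a=\frac{\delta_a}{n\phi_a}-\frac\bone n,\qquad\text{so that}\qquad z_a-r_a=\bP z_a=\frac{\bZ\bP\delta_a}{n\phi_a}.
\]
The column and row bounds give, in turn, $\|z_a\|\le C(1+t/\sqrt d)$ and $\|z_a\|_\infty\le C(1+t/d)$.

Fix $a,b$. Put $g=n(z_a-z_b)$, $g_{xy}=g(y)-g(x)$ and $Q_{xy}=\phi_x\bP_{xy}$. By \eqref{poisson}, $k_{ab}(xy)=\phi_xg_{xy}/d_x$. Also $\sum Q_{xy}g_{xy}^2=2(g(a)-g(b))$. Hence
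\begin{equation}\label{easy}
\hat\lambda+\hat\nu^2\le C(1/d+t/d^2)\le C\zeta^2/\ell.
\end{equation}
It remains to bound $B=\sum Q_{xy}\lambda_{xy}|g_{xy}|$.

By \eqref{dT}, at each vertex $v\ne x,y$ the value $k_v(xy)$ is an average of its values at the in-neighbors of $v$. So its maximum is attained at $y$, and $\lambda_{xy}=k_{yx}(xy)$. Using $z_v=r_v+\bP z_v$, we get
\begin{equation}\label{lam}
\lambda_{xy}\le\frac Cd\big(1+d^{-1/2}\|z_x-z_y\|\big).
\end{equation}
Let $(Y_j)$ be the reversed chain, which moves from $y$ to $x$ with probability $Q_{xy}/\phi_y$. Then $\E[z_{Y_{j+1}}\mid Y_j=y]=z_y-r_y$, and so
\[
\E\|z_{Y_{j+1}}-z_{Y_j}\|^2=\E\big[\|z_{Y_{j+1}}\|^2-\|z_{Y_j}\|^2+2z_{Y_j}^*r_{Y_j}\big].
\]
Here $|z_y^*r_y|\le C\|z_y\|_\infty\le Cd$ and $\|z_y\|^2\le Ctd$. Summing and using \eqref{lam}, we find for every integer $\tau\ge t$ and every initial distribution $\mu$ that
\begin{equation}\label{occup}
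\sum_{j<\tau}\sum_{x,y}Q_{xy}\lambda_{xy}^2\,\big(\bP^j(\mu/\phi)\big)(y)=\E\sum_{j<\tau}\lambda_{Y_{j+1}Y_j}^2\le\frac{C\tau}{d^2}.
\end{equation}

Let $\bM=\tau_0^{-1}\sum_{j<\tau_0}\bP^j$ with $\tau_0=\lceil Ct\rceil$. Then $\bM-\bone\phi^*=\tau_0^{-1}(\bI-\bP^{\tau_0})\bZ$ has norm at most $1/2$. Since $\phi^*g=0$ and $\|g\|\le Cn^3$, we have $\|\bM^ig\|\le1$ for some $1\le i\le C\ell$. The matrix $\bM^i$ is an average of powers $\bP^j$ with $j\le\tau:=i\tau_0\le Ct\ell$. Telescoping $g-\bP^jg$ therefore gives, entrywise,
\[
|g|\le1+\sum_{j<\tau}\bP^j(\delta_a/\phi_a+\delta_b/\phi_b).
\]
Put $m_{xy}=1+|g(y)|+|g_{xy}|$. Applying \eqref{occup} with $\mu=\phi,\delta_a,\delta_b$ yields
\begin{equation}\label{first}
\sum Q_{xy}\lambda_{xy}^2m_{xy}\le Ct\ell/d^2+\hat\lambda B.
\end{equation}

Finally, let $\Theta''(u)=1/(1+|u|)$ with $\Theta'(0)=0$. By Taylor's theorem,
\[
\Theta(g(y))-\Theta(g(x))-\Theta'(g(x))g_{xy}\ge g_{xy}^2/(2m_{xy}).
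\]
Summing against $Q$ and using stationarity gives
\begin{equation}\label{second}
\sum Q_{xy}\,g_{xy}^2/m_{xy}\le2\big(\Theta'(g(a))-\Theta'(g(b))\big)\le C\ell.
\end{equation}
By Cauchy--Schwarz, \eqref{first} and \eqref{second} imply $B^2\le C\ell(t\ell/d^2+\hat\lambda B)$. Hence $B\le C(\ell\sqrt t/d+\hat\lambda\ell)$, and \eqref{easy} completes the proof.
\end{proof}

\section{Example: PageRank}\label{exPR}

Fix $\alpha\in(0,1)$, on which constants may now depend, and put $\gamma=\alpha/(n-1)$. For $e=(x,y)$, take $\eta_e=(1-\alpha)\delta_y+\gamma(\bone-\delta_x)$. If all out-degrees are positive and $\bS$ is the ordinary walk matrix, then the transition matrix is the PageRank matrix
\[
\bR=(1-\alpha)\bS+\gamma(\bone\bone^*-\bI).
\]
The following quantity measures the largest share of the rank of either endpoint that one permitted link could carry:
\[
\omega(w)=\max_{(x,y)\in E}\frac{\phi_x/d_x}{\min(\phi_x,\phi_y)}.
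\]

\begin{cor}\label{PR}
Suppose that all expected out-degrees are positive and $\ell\sqrt{\omega(\bar A)}\le c$. Then, with probability at least $1-\ee^{-\ell}$, both $\dist(\phi,\bar\phi)$ and $\hat\eps(A)$ are at most $C\ell\sqrt{\omega(\bar A)}$. In particular, the test of Theorem \ref{test} passes.
\end{cor}

\begin{proof}
Consider any $w$ with positive out-degrees and $\omega\le1$. Put $r=(1-\alpha)/(1+\gamma)$, so that $\bI-\bR=(1+\gamma)(\bI-r\bS)-\gamma\bone\bone^*$. Stationarity reads $(1+\gamma)\phi^*(\bI-r\bS)=\gamma\bone^*$. Hence $r\phi^*\bS\le\phi^*$ and $\phi_a\ge\alpha/n$. Moreover, the vectors $h_a=(\bI-r\bS)^{-1}\delta_a/\phi_a$ all have the same sum. So \eqref{poisson} applies to $g=(h_a-h_b)/(1+\gamma)$, and gives
\[
k_{ab}=\kappa_a-\kappa_b,\qquad\kappa_a(xy)=\frac{\phi_x}{d_x}\big(rh_a(y)-h_a(x)\big).
\]
The number $\phi_xh_a(x)$ is the expected number of visits to $x$, starting from $a$, of the killed chain that moves from $y$ to $x$ with probability $r\phi_x\bS_{xy}/\phi_y$. It is largest when $a=x$, so it is at most $1/(1-r)\le1/\alpha$. Also
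\[
\sum_x\phi_xh_a(x)\le\sum_{j\ge0}\min(1,r^j/\phi_a)\le C\ell.
\]
It follows that $|\kappa_a|\le C\omega$ and $\sum_ew_e|\kappa_a(e)|\le C\ell$. Thus $\hat\lambda\le C\omega$ and $\hat\nu^2\le\hat\beta\le C\omega\ell$, so that $\hat\eps(w)\le C\ell\sqrt{\omega(w)}$. Apply this at $\bar A$ and use Theorem \ref{main}. On the event of that theorem $\omega(A)\le2\omega(\bar A)$, so the bound also applies at $A$.
\end{proof}

The hypothesis is local, and it allows degrees and ranks of very different sizes. Kenter proposed to treat PageRank through the conjecture that $\sigma_2(\bI-\bR)\ge\alpha/k$ for a universal constant $k$ \cite[Conjecture 1]{Kenter}. That conjecture is false. Take two disjoint stars of equal size, with arcs in both directions. Let $f$ equal $1$ at the center and $r$ on the leaves of the first star, and take the opposite values on the second. Then $f\perp\bone$ and $\|f\|\ge r\sqrt{n-2}$. But $(\bI-\bR)f$ vanishes except at the two centers, where it is at most $2$ in absolute value. Hence $\sigma_2(\bI-\bR)=O(n^{-1/2})$.

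\section{Conclusion}

The influences of single arcs control the stationary distribution of a random directed graph without reference to any gap, and the resulting bound can be checked on the observed graph. Two questions remain open. The first is whether $\hat\eps(A)$ exceeds $\hat\eps(\bar A)$ by at most a power of $\log n$ when the latter is sufficiently small, so that the test rarely abstains needlessly. The second is whether, when $\nu$ and $\lambda$ are small but $\beta$ is large, $\phi$ concentrates around some other explicit vector.

\end{document}
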